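# BILEVEL PROGRAMMING: SHARP LIMITS OF STRONG STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stationarity of a point $(x,y)$ of a bilevel program is certified by a vector of multipliers that includes a lower level multiplier. We determine how far nondegeneracy of such certificates is from implying strong stability of $(x,y)$. Consider $n\ge2$ upper level variables, $m\ge2$ lower level variables and $p\ge2$ lower level constraints satisfying MFCQ, and put $d^*=\min\{p-1,\lfloor n/2\rfloor\}$. If all certificates of a point are nondegenerate and there is no abnormal one, then a $C^3$-small perturbation splits the point into at most $\binom{m-2+d^*}{d^*}$ M-stationary points. The bound is attained in all these dimensions with quadratic data, a convex lower level and a linear perturbation. Under lower level MFCQ, a point with a nondegenerate certificate is strongly stable for $C^3$-small perturbations exactly when it has no further certificate, normal or abnormal. For quadratic data, deciding this is complete for the universal theory of the reals.

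**Key words:** *bilevel programming, S-stationarity, M-stationarity, strong stability, bifurcation, computational complexity*

**Mathematics Subject Classification:** *90C31, 90C33, 91A65, 68Q17*

## 1 Introduction

In a bilevel programming problem, a leader chooses $x\in\mathbb R^n$, and a follower answers with a solution $y\in\mathbb R^m$ of a problem that depends on $x$. The optimistic version reads

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x)\le0,\quad y\in\operatorname*{Argmin}_{y'}\{f(x,y'):\ g(x,y')\le0\}.\tag{1.1}$$

Here $g$ has $p$ components, $F,G$ are of class $C^2$, and $f,g$ are of class $C^3$. Suppose that the lower level is convex and satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ). Its solutions are then described by the Karush–Kuhn–Tucker conditions, which gives

$$\min_{x,y,\lambda}\ F(x,y)\quad\text{s.t.}\quad\begin{cases}G(x)\le0,\quad g(x,y)\le0,\quad\lambda\ge0,\quad\lambda^\top g(x,y)=0,\\ \mathcal L(x,y,\lambda):=\nabla_yf(x,y)^\top+\nabla_yg(x,y)^\top\lambda=0.\end{cases}\tag{1.2}$$

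This is a mathematical program with equilibrium constraints (MPEC). Sufficient conditions for the stability of stationary points of MPECs were given in [16]. Under MPEC-LICQ, strong stability in the sense of Kojima [15] has been characterized for C-stationary points in [14] and for M-stationary points in [10]. A characterization for C-stationary points under a weaker constraint qualification is found in [12]. Applied to (1.2), these results concern the triple $(x,y,\lambda)$. Generic properties of (1.2) are studied in [2].

Dempe and Franke [8] ask instead for strong stability of the pair $(x,y)$, and count $\lambda$ among the multipliers. Their Theorem 4.5 derives it from MPEC-LICQ and regularity conditions at one multiplier vector. The passage between pairs and triples is known to affect local optimality [7] and stationarity concepts [4]. We determine its effect on stability at nondegenerate points. For $n,m,p\ge2$, put

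$$d^*=\min\{p-1,\lfloor n/2\rfloor\},\qquad N^*=\binom{m-2+d^*}{d^*}.\tag{1.3}$$

A multiplier vector that proves M-stationarity of $(x,y)$ will be called a certificate. Under lower level MFCQ, and with $f,g$ perturbed in the $C^3$ norm, we prove the following.

- A point has at most $N^*$ nondegenerate certificates. If it has no degenerate or abnormal ones, it splits into at most $N^*$ stationary points (Theorems 3.2 and 4.1).
- The bound is attained for all $n,m,p\ge2$, with quadratic data and MPEC-LICQ at every feasible point (Theorem 5.2). For $n=2d$, $m=d+2$, $p=d+1$, one point splits into $\binom{2d}{d}\ge2^n/(n+1)$ points.
- A point with a nondegenerate certificate is strongly stable if and only if it has no other certificate and no abnormal one (Theorem 4.2).
- For quadratic data, deciding this is $\forall\mathbb R$-complete, and the admissible size of perturbations can be doubly exponentially small (Theorems 6.2 and 6.3).

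In particular, [8, Theorem 4.5] needs an additional hypothesis, see Remark 5.4. The obstruction does not occur at nondegenerate local minimizers of (1.2), see Remark 4.3.

We write $z=(x,y)$ and $P=(F,f,G,g)$. The set of all $\lambda$ for which $(z,\lambda)$ is feasible for (1.2) is $\Lambda(z)$. At a feasible point we use the index sets

$$\begin{gathered}\theta=\{i:G_i(x)=0\},\qquad I=\{i:g_i(z)=0\},\qquad\eta=\{i:g_i(z)<0\},\\ \nu=\{i:\lambda_i>0\},\qquad\mu=I\setminus\nu.\end{gathered}$$

Only $\nu$ and $\mu$ depend on $\lambda$. Gradients are row vectors, an index set used as a subscript selects components, and $U_\rho(\bar z)$ is the open ball of radius $\rho$ around $\bar z$.

## 2 Foundations and Definitions

For $w=(\lambda,\alpha,\beta,\gamma)$, put $\zeta_i=\nabla_yg_i(z)\gamma$ and

$$\mathbb L_P(z,w)=F(z)+\alpha^\top G(x)+\beta^\top g(z)+\gamma^\top\mathcal L(z,\lambda).$$

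This function is linear in $P$. The stationarity concepts are those of [8].

**Definition 2.1.** The vector $w$ is a *certificate* at $z$ if $\lambda\in\Lambda(z)$ and

$$\nabla_z\mathbb L_P(z,w)=0,\qquad\alpha\ge0,\qquad\alpha^\top G(x)=0,\tag{2.1}$$

$$\beta_\eta=0,\qquad\zeta_\nu=0,\qquad(\beta_i>0,\ \zeta_i>0)\ \text{ or }\ \beta_i\zeta_i=0\quad\forall i\in\mu.\tag{2.2}$$

The point $z$ is *M-stationary* if it has a certificate, and *S-stationary* if it has one with $\beta_\mu\ge0$ and $\zeta_\mu\ge0$. An *abnormal certificate* is a vector $w$ with $(\alpha,\beta,\gamma)\ne0$ that satisfies the conditions of a certificate with $F$ replaced by $0$.

MPEC-LICQ holds at $(z,\lambda)$ if the gradients of $G_\theta$, $g_I$ and $\mathcal L$ with respect to $(z,\lambda_\nu)$ are linearly independent. In that case there is at most one certificate with this $\lambda$, and no abnormal one. Let $T$ be the common kernel of these gradients. The next notion is the usual nondegeneracy for MPECs, see [13].

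**Definition 2.2.** A certificate is *nondegenerate* if $\alpha_\theta>0$, $\beta_\mu>0$, $\zeta_\mu>0$, MPEC-LICQ holds at $(z,\lambda)$, and the Hessian of $\mathbb L_P$ with respect to $(z,\lambda_\nu)$ is a nonsingular quadratic form on $T$.

The last two conditions together say that the Hessian $J$ of $\mathbb L_P$ with respect to

$$\omega=(z,\lambda_\nu,\alpha_\theta,\beta_I,\gamma)$$

is nonsingular.

Let $\|P\|_\rho$ be the supremum over $U_\rho(\bar z)$ of the absolute values of the partial derivatives of order at most two of $F,G$ and of order at most three of $f,g$. For perturbed data, stationarity always refers to Definition 2.1.

**Definition 2.3.** An M-stationary (S-stationary) point $\bar z$ is *strongly stable* if there is $\rho>0$ with the following property. For each $\varepsilon\in(0,\rho]$ there is $\delta>0$ such that every $\tilde P$ with $\|\tilde P-P\|_\rho\le\delta$ has exactly one M-stationary (S-stationary) point in $U_\rho(\bar z)$, and this point lies in $U_\varepsilon(\bar z)$.

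**Remark 2.4.** In [8], all data are perturbed in the $C^2$ norm. This norm is too weak, since (2.1) already contains second derivatives of $f$ and $g$. For instance, let $F=x^2/2+y$ and $f=y^2/2$, without constraints. The origin has exactly one certificate, and it is nondegenerate. Add $\frac12x^2y\,\chi(z/\tau)$ to $f$, where $\chi$ is a smooth cut-off function equal to one near $0$. This term has $C^2$ norm $O(\tau)$, but all points of the parabola $y=-x^2/2$ near the origin become S-stationary.

The instability results below use only perturbations of degree at most two, so they hold for either norm.

The next two lemmas rest on standard arguments.

**Lemma 2.5.** *Let $\bar w$ be a nondegenerate certificate at $\bar z$, let $\sigma>0$ be sufficiently small, and let $0<\rho\le\sigma$. If $\|\tilde P-P\|_\rho$ is sufficiently small, there is exactly one pair $(z,w)\in U_\rho(\bar z)\times U_\sigma(\bar w)$ such that $w$ is a certificate of $\tilde P$ at $z$. This certificate is nondegenerate, and $\|(z,w)-(\bar z,\bar w)\|=O(\|\tilde P-P\|_\rho)$. For $\tilde P=P+\varepsilon\dot P$ with upper level objective $F_\varepsilon$, the pair is differentiable in $\varepsilon$ and*

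$$\frac{d}{d\varepsilon}F_\varepsilon(z(\varepsilon))\Big|_{\varepsilon=0}=\mathbb L_{\dot P}(\bar z,\bar w).\tag{2.3}$$

*Proof.* Fix the index sets of $(\bar z,\bar w)$. The inequalities $\alpha_\theta>0$, $G_i<0$ $(i\notin\theta)$, $\lambda_\nu>0$, $g_\eta<0$, $\beta_\mu>0$ and $\zeta_\mu>0$ persist on the neighborhood. There, $w$ is a certificate at $z$ if and only if its components not listed in $\omega$ vanish and $\nabla_\omega\mathbb L_{\tilde P}=0$.

On this convex set, the Hessian of $\mathbb L_{\tilde P}$ differs from $J$ by at most $1/(2\|J^{-1}\|)$. Hence $\omega\mapsto\omega-J^{-1}\nabla_\omega\mathbb L_{\tilde P}^\top$ has Lipschitz constant $1/2$, and it moves $\bar\omega$ by $O(\|\tilde P-P\|_\rho)$. This gives existence, uniqueness, nondegeneracy and the estimate.

Differentiability follows from the implicit function theorem. Along the solution curve, $F_\varepsilon=\mathbb L_{P+\varepsilon\dot P}$ and $\nabla_\omega\mathbb L_{P+\varepsilon\dot P}=0$. The chain rule gives (2.3). □

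**Lemma 2.6.** *Let lower level MFCQ hold at $\bar z$, and let $\bar z$ have no abnormal certificate. Suppose that $\rho_k\to0$, $\|P_k-P\|_{\rho_k}\to0$, and $w_k$ is a certificate of $P_k$ at $z_k\in U_{\rho_k}(\bar z)$. Then a subsequence of $(w_k)$ converges to a certificate of $P$ at $\bar z$.*

*Proof.* If $(\lambda_k)$ were unbounded, normalization would give a nonzero $\lambda\ge0$, supported in $I$, with $\nabla_yg(\bar z)^\top\lambda=0$. This contradicts MFCQ. So we may assume that $(\lambda_k)$ converges to an element of $\Lambda(\bar z)$.

Complementarity and (2.2) say that each quadruple $(\lambda_i,g_i,\beta_i,\zeta_i)$ lies in

$$\{\lambda_i=\beta_i=0,\ g_i\le0\}\cup\{g_i=\zeta_i=0,\ \lambda_i\ge0\}\cup\{\lambda_i=g_i=0,\ \beta_i\ge0,\ \zeta_i\ge0\}.$$

This set is closed and invariant under positive scaling of $(\beta_i,\zeta_i)$. If $(\alpha_k,\beta_k,\gamma_k)$ were unbounded, normalization would therefore give an abnormal certificate. Hence a subsequence converges, and its limit is a certificate. □

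## 3 The Number of Nondegenerate Certificates

Fix a nondegenerate certificate $w=(\lambda,\alpha,\beta,\gamma)$ at $\bar z$, together with its index sets. Define

$$\begin{aligned}D&=\{\dot\lambda\in\mathbb R^p:\ \dot\lambda_i=0\ (i\notin\nu),\ \nabla_yg(\bar z)^\top\dot\lambda=0\},&d&=\dim D,\\ K&=\{\dot\gamma\in\mathbb R^m:\ \nabla_yg_\nu(\bar z)\dot\gamma=0\},&r&=\dim K.\end{aligned}$$

Let $E\subseteq\mathbb R^{n+m}$ be the common kernel of $\nabla_zG_\theta$ and $\nabla_zg_I$ at $\bar z$. For $(\lambda',\gamma')\in(\lambda+D)\times K$, consider the following linear form on $E$:

$$\Theta(\lambda',\gamma')=\big(\nabla F(\bar z)+\gamma'^\top\nabla_z\mathcal L(\bar z,\lambda')\big)\big|_E=:c+A(\lambda')\gamma'.$$

The map $A$ is affine. By (2.1), $\Theta(\lambda',\gamma')=0$ for every certificate with $(\lambda',\gamma')$ in the domain of $\Theta$.

**Lemma 3.1.** *The following statements hold.*

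*(a) Every $\lambda'\in\Lambda(\bar z)$ lies in $\lambda+D$. All nondegenerate certificates at $\bar z$ have the same index sets.*

*(b) $2d\le n$.*

*(c) The derivative of $\Theta$ at $(\lambda,\gamma)$ is injective. If $d\ge1$, then $\gamma\ne0$ and $c\ne0$.*

*(d) If $w'\ne w$ is any certificate at $\bar z$, then $\lambda'\ne\lambda$, and $\gamma$ is not a multiple of $\gamma'$.*

*Proof.* (a) We have

$$0=\gamma^\top\big(\mathcal L(\bar z,\lambda')-\mathcal L(\bar z,\lambda)\big)=\sum_{i\in I}(\lambda_i'-\lambda_i)\zeta_i=\sum_{i\in\mu}\lambda_i'\zeta_i.$$

Since $\zeta_\mu>0$, the support of $\lambda'$ lies in $\nu$, and so $\lambda'-\lambda\in D$. For two nondegenerate certificates, the inclusion of supports holds in both directions.

(b) MPEC-LICQ gives $\dim T=n-|\theta|-|\mu|\le n$. The vectors $(0,\dot\lambda_\nu)$ with $\dot\lambda\in D$ lie in $T$. The Hessian form vanishes on this subspace, because $\mathbb L_P$ is affine in $\lambda$. A subspace on which a nonsingular quadratic form vanishes has at most half the dimension of the space.

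(c) Let $(\dot\lambda,\dot\gamma)\in D\times K$ lie in the kernel. Then the derivative of $\nabla_z\mathbb L_P$ in this direction vanishes on $E$. It therefore equals $-\dot\alpha^\top\nabla_zG_\theta-\dot\beta^\top\nabla_zg_I$ for some $\dot\alpha,\dot\beta$.

The remaining components of $\nabla_\omega\mathbb L_P$ are $\zeta_\nu$, $G_\theta$, $g_I$ and $\mathcal L$. By the definitions of $D$ and $K$, their derivatives in the direction $(0,\dot\lambda_\nu,\dot\alpha,\dot\beta,\dot\gamma)$ vanish. This direction thus lies in $\ker J=\{0\}$.

If $\gamma=0$, the kernel contains $D\times\{0\}$. If $c=0$, it contains $(0,\gamma)$. This proves the second assertion.

(d) MPEC-LICQ at $(\bar z,\lambda)$ gives $\lambda'\ne\lambda$. Hence $d\ge1$ and $\gamma\ne0$. If $\gamma$ were a multiple of $\gamma'$, then $\gamma'=\kappa\gamma\in K$ with $\kappa\ne0$. The derivative of $\Theta$ in the nonzero direction $(\kappa(\lambda'-\lambda),(\kappa-1)\gamma)$ would be

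$$\kappa\big(A(\lambda')-A(\lambda)\big)\gamma+(\kappa-1)A(\lambda)\gamma=A(\lambda')\gamma'-A(\lambda)\gamma=0.$$

This contradicts (c). □

We need two facts from algebraic geometry. The Segre variety $\mathbb P^d\times\mathbb P^{r-1}$ has degree $\binom{r-1+d}{d}$ [11, Lecture 18]. The intersection of a complex projective variety with a linear subspace has at most as many irreducible components as the degree of the variety [9, Example 8.4.2].

**Theorem 3.2.** *Let lower level MFCQ hold at $\bar z$. If $n,m,p\ge2$, then $\bar z$ has at most $N^*$ nondegenerate certificates. If $\min\{n,m,p\}\le1$, it has at most one.*

*Proof.* Suppose that there are at least two, and fix one as above. Lemma 3.1 gives $1\le d\le n/2$, $r\ge1$ and $c\ne0$. In particular, $\nu\ne\emptyset$, and MFCQ implies $\operatorname{rank}\nabla_yg_\nu(\bar z)\ge1$. Consequently $d\le p-1$ and $r\le m-1$, which forces $n,m,p\ge2$.

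By Lemma 3.1, the nondegenerate certificates give distinct zeros of the same map $\Theta$, each with injective derivative. These zeros are therefore isolated also among the complex zeros of $\Theta$.

Write $A(\lambda+\dot\lambda)=A_0+A_1(\dot\lambda)$ with $A_1$ linear, and let $\Pi$ be a linear map whose kernel is spanned by $c$. The bilinear equations

$$\Pi\big(sA_0+A_1(\dot\lambda)\big)\gamma'=0,\qquad([s:\dot\lambda],[\gamma'])\in\mathbb P^d\times\mathbb P^{r-1},$$

define a linear section of the Segre variety. Consider its open subset on which $s\ne0$ and $(sA_0+A_1(\dot\lambda))\gamma'\ne0$. There we can normalize uniquely to $s=1$ and $(A_0+A_1(\dot\lambda))\gamma'=-c$. This identifies the subset homeomorphically with the complex zero set of $\Theta$.

The number of isolated zeros is thus at most $\binom{r-1+d}{d}\le N^*$. □

## 4 Strong Stability of M- and S-Stationary Points

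We first relate the number of certificates to the number of stationary points of perturbed problems.

**Theorem 4.1.** *Let $\bar z$ be M-stationary and let lower level MFCQ hold at $\bar z$. Suppose that all certificates $w^1,\dots,w^N$ at $\bar z$ are nondegenerate and that there is no abnormal one. Then the following holds for every sufficiently small $\rho>0$.*

*(a) If $\|\tilde P-P\|_\rho$ is sufficiently small, then $\tilde P$ has at least one and at most $N$ M-stationary points in $U_\rho(\bar z)$. They are S-stationary and lie within $O(\|\tilde P-P\|_\rho)$ of $\bar z$.*

*(b) For every $a\in\mathbb R^m$ outside finitely many hyperplanes and all sufficiently small $\varepsilon\ne0$, replacing $f$ by $f+\varepsilon a^\top y$ produces exactly $N$ such points.*

*Proof.* The number $N$ is finite by Theorem 3.2. Choose $\sigma$ so that Lemma 2.5 applies to each $w^i$. By Lemma 2.6, for small $\rho$ and small perturbations, every certificate at a point of $U_\rho(\bar z)$ lies in some $U_\sigma(w^i)$. Lemma 2.5 now gives (a).

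For the perturbation in (b), the derivative (2.3) along the $i$-th branch is $a^\top\gamma^i$. The vectors $\gamma^i$ are pairwise distinct by Lemma 3.1(d). If $a^\top(\gamma^i-\gamma^j)\ne0$ for all $i\ne j$, the $N$ branches have pairwise distinct values of $F$ for small $\varepsilon\ne0$. □

The next theorem assumes nondegeneracy of only one certificate.

**Theorem 4.2.** *Let lower level MFCQ hold at $\bar z$, and let $w$ be a nondegenerate certificate at $\bar z$. The following are equivalent.*

*(i) $\bar z$ is a strongly stable M-stationary point.*

*(ii) $\bar z$ is a strongly stable S-stationary point.*

*(iii) $w$ is the only certificate at $\bar z$, and there is no abnormal certificate.*

*If (iii) fails, arbitrarily small polynomial perturbations of degree at most two produce two distinct S-stationary points arbitrarily close to $\bar z$. If there is a second certificate, affine perturbations suffice.*

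*Proof.* By Theorem 4.1(a), (iii) implies (i) and (ii). It remains to prove the last two assertions, since they exclude both (i) and (ii) when (iii) fails.

Steps 1 and 2 produce nearby data for which $\bar z$ is M-stationary and a nearby point $\hat z\ne\bar z$ has a nondegenerate certificate. Step 3 makes $\bar z$ S-stationary.

*Step 1: there is a second certificate $w'$.* By Lemma 3.1(d), there are an index $j$ with $\lambda_j\ne\lambda_j'$ and a vector $a$ with $a^\top\gamma=1$ and $a^\top\gamma'=0$. Put $h(y)=a^\top(y-\bar y)$, and replace $F$, $f$, $g_j$ by

$$F-\varepsilon\beta_j'h,\qquad f-\varepsilon\lambda_j'h,\qquad g_j+\varepsilon h.$$

At $(\bar z,w')$, this changes none of the quantities $F$, $g$, $\mathcal L$, $\nabla_z\mathbb L_P$ and $\zeta'$. Hence $w'$ remains a certificate at $\bar z$.

For the branch $z(\varepsilon)$ that continues $w$, the derivative (2.3) equals $\lambda_j-\lambda_j'\ne0$. Since $F_\varepsilon(\bar z)=F(\bar z)$, we get $\hat z:=z(\varepsilon)\ne\bar z$ for small $\varepsilon\ne0$.

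*Step 2: there is an abnormal certificate $w'$.* The gradients of $G_\theta$ and $g_I$ are linearly independent, by MPEC-LICQ at $(\bar z,\lambda)$. Thus $\gamma'\ne0$, and there is a symmetric matrix $M$ with $M\binom{0}{\gamma'}=\nabla F(\bar z)^\top$. For $\varepsilon>0$, replace $f$ by

$$f-\tfrac\varepsilon2(z-\bar z)^\top M(z-\bar z).$$

This leaves $\Lambda(\bar z)$ unchanged and adds $-\varepsilon\nabla F(\bar z)$ to $\gamma'^\top\nabla_z\mathcal L$. Therefore $(\lambda',\alpha'/\varepsilon,\beta'/\varepsilon,\gamma'/\varepsilon)$ is a certificate at $\bar z$.

For small $\varepsilon$, it differs from the continuation of $w$, which stays bounded. If that continuation belongs to a point other than $\bar z$, we take this point as $\hat z$. Otherwise we apply Step 1 to the perturbed data.

*Step 3.* For the data just obtained, let $w'$ be the certificate at $\bar z$ and $\mu'$ its degenerate index set. Put

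$$\mu_1=\{i\in\mu':\beta_i'<0\},\qquad\mu_2=\{i\in\mu':\zeta_i'<0\},\qquad\varphi=\sum_{i\in\mu_1}g_i.$$

By (2.2), $\zeta'_{\mu_1}=0$ and $\beta'_{\mu_2}=0$. For $\tau>0$, set $\lambda_i'=\tau$ for $i\in\mu_1$, and replace $g_i$ by $g_i-\tau$ for $i\in\mu_2$. Replace $f$ and $F$ by

$$f-\tau\nabla_y\varphi(\bar z)(y-\bar y),\qquad F-\tau\nabla_z(\nabla_y\varphi\,\gamma')(\bar z)(z-\bar z).$$

Feasibility and (2.1) are preserved. The indices in $\mu_1$ move to $\nu$, and those in $\mu_2$ move to $\eta$, in accordance with (2.2). On the remaining degenerate indices, $\beta_i'$ and $\zeta_i'$ are nonnegative. So $\bar z$ is S-stationary.

For small $\tau$, Lemma 2.5 gives a second S-stationary point near $\hat z$. □

**Remark 4.3.** If $\Lambda(\bar z)$ is a singleton, then (iii) follows from MPEC-LICQ. This covers the case in which $(\bar z,\lambda)$ is a local minimizer of (1.2). Indeed, the nonsingular Hessian form is then positive definite on $T$, and the proof of Lemma 3.1(b) gives $d=0$.

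## 5 Sharpness of the Bound

In the remaining constructions there are no upper level constraints, and the follower minimizes a maximum of strongly convex quadratic functions. Let $x=(\xi,b)\in\mathbb R^q\times\mathbb R^d$, $y=(u,t)\in\mathbb R^r\times\mathbb R$ and $b_0:=0$. Consider

$$\begin{aligned}F&=\tfrac\kappa2\|\xi\|^2-c_1^\top\xi-c_2^\top u,\qquad f=t+e^\top u,\\ g_j&=\tfrac12u^\top H_ju+\xi^\top B_ju+b_j-t\qquad(j=0,\dots,d),\end{aligned}\tag{5.1}$$

where $\kappa\in\{0,1\}$ and the matrices $H_j$ are symmetric positive definite. Let $\Delta=\{\lambda\ge0:\sum_j\lambda_j=1\}$, and put

$$H(\lambda)=\sum_j\lambda_jH_j,\qquad B(\lambda)=\sum_j\lambda_jB_j,\qquad R(\lambda)=B(\lambda)H(\lambda)^{-1}c_2-c_1.$$

The derivative $R'$ is taken along the affine hull of $\Delta$. We write $\gamma=(\gamma_u,\gamma_t)$.

**Lemma 5.1.** *The data (5.1) have the following properties.*

*(a) For each $x$, the lower level is convex, satisfies Slater's condition and has a unique solution. MPEC-LICQ holds at every feasible point of (1.2).*

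*(b) For $\lambda\in\Lambda(z)$, the vector $(\lambda,\beta,\gamma)$ is a certificate at $z$ if and only if $\beta=0$, $\zeta_\nu=0$ and*

$$H(\lambda)\gamma_u=c_2,\qquad\kappa\xi+B(\lambda)\gamma_u=c_1.\tag{5.2}$$

*(c) Let $e=0$. The certificates at the origin correspond bijectively to the zeros of $R$ in $\Delta$. A zero $\lambda>0$ with injective $R'(\lambda)$ gives a nondegenerate certificate, provided that $\kappa=1$ or $q=d$.*

*Proof.* The assertions about the lower level follow by eliminating $t$. Moreover,

$$\mathcal L=\Big(e+H(\lambda)u+B(\lambda)^\top\xi,\ 1-\sum_j\lambda_j\Big),\qquad\zeta_j=\gamma_u^\top(H_ju+B_j^\top\xi)-\gamma_t.$$

Hence $\Lambda(z)\subseteq\Delta$.

Suppose that the gradient of $\beta^\top g+\gamma^\top\mathcal L$ with respect to $(z,\lambda_\nu)$ vanishes. The $b$- and $t$-components give $\beta=0$. The $u$-components give $H(\lambda)\gamma_u=0$, so $\gamma_u=0$. Since $\nu\ne\emptyset$, the $\lambda_\nu$-components give $\gamma_t=0$. This proves (a).

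In (2.1), the $b$- and $t$-components are again equivalent to $\beta=0$, and the others then become (5.2). This proves (b).

For $e=0$ we have $\Lambda(0)=\Delta$, and $\zeta_j=-\gamma_t$ at the origin. So (b) gives the bijection in (c).

Let $\lambda>0$ be a zero of $R$, so that $\mu=\emptyset$. Near $(0,\lambda)$, the manifold $\{g=0,\ \mathcal L=0\}$ is parametrized by $(\xi,\lambda)\in\mathbb R^q\times\Delta$. Indeed, $u=-H(\lambda)^{-1}B(\lambda)^\top\xi$, and $g=0$ determines $t$ and $b$. In these coordinates,

$$F=\tfrac\kappa2\|\xi\|^2+\xi^\top R(\lambda).$$

The form in Definition 2.2 is the Hessian of this function at its critical point $(0,\lambda)$, namely

$$\begin{pmatrix}\kappa\,\mathrm{Id}&R'(\lambda)\\R'(\lambda)^\top&0\end{pmatrix}.$$

It is nonsingular under the stated conditions. □

We now choose the data so that (5.2) says that a given polynomial is a product of two factors. The invertibility argument below is the classical one for Sylvester's resultant.

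**Theorem 5.2.** *For all $n,m,p\ge2$, there is a problem (1.1) with data of degree at most two and the following properties.*

*(a) For each $x$, the lower level is convex, satisfies Slater's condition and has a unique solution. MPEC-LICQ holds at every feasible point of (1.2).*

*(b) The origin is the only M-stationary point. It has exactly $N^*$ certificates, and all of them are nondegenerate.*

*(c) For every $\varepsilon\ne0$, the problem with $f+\varepsilon y_{m-1}$ in place of $f$ has exactly $N^*$ M-stationary points. They are S-stationary and tend to the origin as $\varepsilon\to0$.*

*Proof.* Put $d=d^*$ and $r=m-1$. It suffices to treat $n=2d$ and $p=d+1$. Further upper level variables can be included by adding their squares to $F$, and further constraints can be taken constant and equal to $-1$.

*The data.* Let $\mathcal P_k$ be the space of real polynomials in $s$ of degree at most $k$, and let $h_i$ denote the coefficient of $s^i$ in $h$. Identify $u$ and $\gamma_u$ with elements of $\mathcal P_{r-1}$, and $\lambda$ with an element of $\mathcal P_d$. Then $y_{m-1}=u_{r-1}$. Let $q=d$ and $\xi=(\xi_r,\dots,\xi_{r+d-1})$. With $(\xi,u)$ we associate the linear functional

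$$\pi(h)=\int_0^1u(s)h(s)\,ds+\sum_{i=r}^{r+d-1}\xi_ih_i,\qquad h\in\mathcal P_{r+d-1}.$$

If $\pi=0$, then $h=u$ gives $u=0$, and hence $\xi=0$. By comparing dimensions, $(\xi,u)\mapsto\pi$ is an isomorphism onto the dual of $\mathcal P_{r+d-1}$.

Choose $a_i$ so that $1+a_i$ is the $i$-th prime, and put $C(s)=\prod_{i=1}^{r+d-1}(s+a_i)$. Define

$$\begin{aligned}F&=-\pi(C),\qquad f=t+\varepsilon u_{r-1},\\ g_j&=\frac12\int_0^1s^ju(s)^2\,ds+\sum_{i=r}^{r+d-1}\xi_i\,(s^ju)_i+b_j-t\qquad(j=0,\dots,d).\end{aligned}$$

The unperturbed problem is the one with $\varepsilon=0$. These data have the form (5.1) with $\kappa=0$, so (a) holds.

*The multipliers.* The derivative of $g_j$ with respect to $u$ in the direction $h\in\mathcal P_{r-1}$ is $\pi(s^jh)$. For $\beta=0$, the part of $\mathbb L_P$ that depends on $(\xi,u)$ is therefore $\pi(\lambda\gamma_u-C)$. Thus (5.2) is the polynomial identity

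$$\lambda(s)\,\gamma_u(s)=C(s).\tag{5.3}$$

Since $\deg C=r+d-1$, the factors have degrees exactly $d$ and $r-1$. Feasibility requires $\lambda(1)=1$. The solutions are therefore

$$\lambda^S=\prod_{i\in S}\frac{s+a_i}{1+a_i},\qquad\gamma_u^S=\prod_{i\in S}(1+a_i)\prod_{i\notin S}(s+a_i),$$

where $S$ runs through the $N^*$ subsets of $\{1,\dots,r+d-1\}$ with $d$ elements. All $d+1$ coefficients of $\lambda^S$ are positive. Hence every constraint belongs to $\nu$, and M- and S-stationarity coincide.

*The points.* Fix $S$, and let $\mathcal P_d^0=\{\tilde h\in\mathcal P_d:\tilde h(1)=0\}$. The linear map

$$\mathcal P_{r-1}\times\mathcal P_d^0\to\mathcal P_{r+d-1},\qquad(h,\tilde h)\mapsto\lambda^Sh+\gamma_u^S\tilde h\tag{5.4}$$

is bijective. To see this, take $(h,\tilde h)$ in its kernel. Since $\lambda^S$ and $\gamma_u^S$ are coprime, $\tilde h$ is a scalar multiple of $\lambda^S$. Evaluation at $1$ gives $\tilde h=0$, and then $h=0$. Both spaces have dimension $r+d$.

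We have $\zeta_j=\pi(s^j\gamma_u^S)-\gamma_t$. After eliminating $\gamma_t$, the conditions $\mathcal L=0$ and $\zeta=0$ become

$$\pi(\lambda^Sh)=-\varepsilon h_{r-1}\quad\forall h\in\mathcal P_{r-1},\qquad\pi(\gamma_u^S\tilde h)=0\quad\forall\tilde h\in\mathcal P_d^0.$$

By (5.4), they determine $\pi$, and hence $(\xi,u)$, uniquely and linearly in $\varepsilon$. The equations $g=0$ then determine $t$ and $b$. So each $S$ gives exactly one stationary point $z^S(\varepsilon)$, and there are no others. Moreover, $z^S(\varepsilon)\to z^S(0)=0$ as $\varepsilon\to0$.

Taking $h=\gamma_u^S$ yields

$$F(z^S(\varepsilon))=-\pi(\lambda^S\gamma_u^S)=\varepsilon\prod_{i\in S}(1+a_i).$$

For $\varepsilon\ne0$, these values are pairwise distinct by unique prime factorization. This proves (c).

*Nondegeneracy.* Suppose that $R'(\lambda^S)\dot\lambda=0$ with $\dot\lambda\in\mathcal P_d^0$. Let $\dot\gamma$ be the derivative of $H(\lambda)^{-1}c_2$ at $\lambda^S$ in this direction. Then $(\dot\lambda,\dot\gamma)$ solves the linearization of (5.2), and hence that of (5.3):

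$$\lambda^S\dot\gamma+\gamma_u^S\dot\lambda=0.$$

By (5.4), $\dot\lambda=0$. Lemma 5.1(c) now completes the proof of (b). □

By Theorems 3.2, 4.1 and 5.2, the hypotheses of Theorem 4.1 guarantee strong stability precisely in the dimensions with $n\le1$, $m\le2$ or $p\le1$. The smallest remaining case is the following.

**Example 5.3.** For $(n,m,p)=(2,3,2)$, we have $C=(s+1)(s+2)$ and

$$\begin{aligned}F&=-\xi-\tfrac{23}6u_0-\tfrac94u_1,\qquad f=t+\varepsilon u_1,\\ g_0&=\tfrac12u_0^2+\tfrac12u_0u_1+\tfrac16u_1^2-t,\\ g_1&=\tfrac14u_0^2+\tfrac13u_0u_1+\tfrac18u_1^2+\xi u_1+b-t.\end{aligned}$$

For $\varepsilon=0$, the origin has two certificates, both with $\beta=0$:

$$\lambda=(\tfrac12,\tfrac12),\ \gamma=(4,2,0)\qquad\text{and}\qquad\lambda=(\tfrac23,\tfrac13),\ \gamma=(3,3,0).$$

For $\varepsilon\ne0$, there are two S-stationary points, with objective values $2\varepsilon$ and $3\varepsilon$.

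**Remark 5.4.** Theorem 4.5 of [8] assumes MPEC-LICQ, that no $i\in\mu$ has $\beta_i=\zeta_i=0$, and regularity of a map $\mathcal H$ representing the stationarity system. As printed, $\mathcal H$ contains $g_\nu$ and $\lambda_\eta$, which duplicate its complementarity rows, and it omits $\zeta_\nu$ and $\beta_\eta$. We read it with the latter rows in place of the former, since otherwise its zeros need not be stationary.

In Example 5.3, the Jacobian of this map is $J$, up to signs and the order of rows and columns. All the hypotheses then hold at both certificates, but the origin is not strongly stable. For nondegenerate certificates, Theorem 4.2 identifies the missing condition.

## 6 Complexity of Strong Stability

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the existential theory of the reals. The class $\forall\mathbb R$ consists of their complements and contains coNP.

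We use the $\exists\mathbb R$-completeness of the problem ETR-INV [1]. It asks whether a system of equations of the forms $X_i=1$, $X_i+X_j=X_k$ and $X_iX_j=1$ has a solution with all variables in $[1/2,2]$. For the hardness of solving polynomial bilevel programs, see [5]. For the hardness of checking local optimality in linear ones, see [17].

Call a rational polynomial map $Q$ on $\mathbb R^\ell$ of degree at most two *admissible* if $Q(0)=0$, $Q'(0)$ is injective, and all real zeros of $Q$ lie in $[-2,2]^\ell$.

**Lemma 6.1.** *From an admissible map $Q$, one can compute in polynomial time rational data (5.1) and a rational nondegenerate certificate at the origin, such that the origin is strongly stable if and only if $0$ is the only real zero of $Q$.*

*Proof.* Put $d=2\ell$, $r=\ell+1$, and define on $\Delta$ the affine functions

$$v_i(\lambda)=7\ell\lambda_i-3,\qquad h_i(\lambda)=\tfrac16+7\ell\lambda_{\ell+i}\qquad(i=1,\dots,\ell).$$

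They are coordinates on the affine hull of $\Delta$. Using $v_iv_j=(v_i+3)v_j-3v_j$, write

$$Q(v)=Q_0(v)+\sum_{i=1}^\ell(v_i+3)Q_i(v)$$

with affine maps $Q_0,\dots,Q_\ell$.

Let $\mathbf 1$ denote a vector of ones and $\mathbf e_i$ a unit vector. Put $H(\lambda)=\operatorname{diag}(1,h_1,\dots,h_\ell)$, and let $B(\lambda)$ have the columns

$$\binom{-v-3\cdot\mathbf 1}{Q_0(v)},\quad\binom{\mathbf e_1}{Q_1(v)},\quad\dots,\quad\binom{\mathbf e_\ell}{Q_\ell(v)}.$$

Both matrices are affine in $\lambda$. Take their values at the vertices of $\Delta$ as $H_j$ and $B_j$. The $H_j$ are positive definite. With $\kappa=1$, $e=0$, $c_1=0$ and $c_2=\mathbf 1$, we obtain

$$R(\lambda)=\Big(\big(h_i^{-1}-v_i-3\big)_{i=1}^\ell,\ \ Q_0(v)+\sum_{i=1}^\ell h_i^{-1}Q_i(v)\Big).$$

Thus $R(\lambda)=0$ if and only if $Q(v)=0$ and $h_i=1/(v_i+3)$ for all $i$.

For any real zero $v$ of $Q$, these equations give $7\ell\lambda_i\in[1,5]$ and $7\ell\lambda_{\ell+i}\in(0,1)$. Hence $\lambda_0>1/7$, and $\lambda$ is a positive element of $\Delta$. So the zeros of $R$ in $\Delta$ correspond bijectively to the real zeros of $Q$.

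At the zero with $v=0$, a direction in the kernel of $R'$ satisfies $-h_i^{-2}\dot h_i=\dot v_i$ and then $Q'(0)\dot v=0$. It therefore vanishes. By Lemma 5.1, this zero gives a rational nondegenerate certificate, and there is no abnormal certificate. Theorem 4.2 completes the proof. □

**Theorem 6.2.** *The following problem is $\forall\mathbb R$-complete. Given rational data $P$ of degree at most two with convex lower level, a rational point $\bar z$ satisfying lower level MFCQ, and a rational nondegenerate certificate at $\bar z$, decide whether $\bar z$ is strongly stable.*

*Hardness persists if there are no upper level constraints, the follower has a unique solution for every $x$, and MPEC-LICQ holds at all feasible points of (1.2).*

*Proof.* The conditions on the input can be checked in polynomial time by linear algebra and linear programming. By Theorem 4.2, instability means that a second certificate or an abnormal one exists. This is an existential sentence of polynomial length, so the problem belongs to $\forall\mathbb R$.

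Given an instance of ETR-INV, express each range condition as $(X_i-\frac12)(2-X_i)=Y_i^2$ with a new variable $Y_i$. We obtain equations $\varphi_j(Z)=0$ of degree at most two in $Z=(X,Y)$. All their real solutions have coordinates in $[-2,2]$. With one more variable $s$, let $Q(s,Z)$ have the components

$$(1-s)s,\qquad(1-s)Z_i,\qquad\varphi_j(Z)-(1-s)\varphi_j(0).$$

Its zeros are the origin and the points $(1,Z)$ with $\varphi_j(Z)=0$ for all $j$. The Jacobian of the first two groups of components at the origin is the identity. Hence $Q$ is admissible.

By Lemma 6.1, the resulting stationary point is strongly stable exactly when the instance has no solution. The additional properties follow from Lemma 5.1(a). □

Unless P = NP, condition (iii) of Theorem 4.2 therefore cannot be replaced by an equivalent test that runs in polynomial time.

The last result needs no complexity assumption. It uses repeated squaring, a standard source of doubly exponential bounds [6], which was applied to feasibility tolerances of nonconvex lower levels in [3].

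**Theorem 6.3.** *For every $\ell\ge3$, there are data (5.1) with $O(\ell)$ variables and constraints, whose coefficients lie in $\frac1{12}\mathbb Z$ and have size $O(\ell)$, with the following properties. The origin has exactly one certificate, this certificate is nondegenerate, and the origin is strongly stable. However, for every $\rho\le1$, each $\delta$ that is valid in Definition 2.3 satisfies*

$$\delta\le7\ell\cdot2^{-2^{\ell-2}}.$$

*Proof.* Let $Q^\tau(v)$ have the components

$$(1-v_1)v_i\ \ (1\le i\le\ell),\qquad2v_2-v_1,\qquad v_{i+1}-v_i^2\ \ (2\le i<\ell),\qquad v_\ell-\tau v_1.$$

A zero other than the origin must satisfy $v_1=1$ and $v_i=2^{-2^{i-2}}$ for $i\ge2$. It exists exactly when $\tau=\tau^*:=2^{-2^{\ell-2}}$. Both $Q^0$ and $Q^{\tau^*}$ are admissible.

Let $P^\tau$ be the data constructed in Lemma 6.1. Then $P^0$ has the stated size, its only certificate at the origin is nondegenerate, and the origin is strongly stable. For $P^{\tau^*}$, the origin has two certificates.

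The parameter $\tau$ enters only $Q_0$. In each $g_j$, it therefore changes only the coefficient of one product of a $\xi$-variable and a $u$-variable, by at most $7\ell|\tau|$. Hence $\|P^{\tau^*}-P^0\|_\rho\le7\ell\tau^*$ for $\rho\le1$.

By Theorem 4.2, there are data arbitrarily close to $P^{\tau^*}$ with two S-stationary points in $U_\rho(0)$. No $\delta>7\ell\tau^*$ can therefore be valid. □
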